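# Asymptotically Optimal Age of Information in Wireless Networks with One-Hop Interference and Perfect Channel State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted average age of information (AoI) when the scheduler sees the current channel states. The network is an arbitrary graph under one-hop interference, with a bounded number of radios per node. Its ON/OFF channels are independent across links and slots, and have known, possibly unequal, statistics. We determine the optimal average age up to a factor $1+\epsilon$ and an additive number of slots per link, which depends only on $\epsilon$ and the number of radios. The answer is the value of a dual problem in which every node charges a *random* price. Whittle's relaxation is the special case of constant prices, and it is not tight. We also give a max-weight policy that is optimal to the same accuracy. Its weights are computed in time polynomial in the number of links, the inverse ON probabilities and the ratio of link weights. Whenever the optimal age per link is large, this replaces the earlier optimality factors of $2$ and $4$ by $1+o(1)$, on every topology.

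## I. Introduction

A controller, or a vehicle tracking its neighbours, must act on the last update it has received. Age of information (AoI) [1] records how old that update is. In a wireless network, low age requires deliveries that are both frequent and evenly spaced. Interference limits their frequency, and fading disturbs their spacing.

Scheduling for age without channel state information was studied for broadcast networks in [2], and for general interference constraints in [3]. Talak, Karaman and Modiano [4] let the scheduler observe the channels before it acts. They characterized the optimal peak age, and proved that an age-based max-weight policy is within a factor $4$ of the optimal average age. Their bounds also give a factor $2$ for the best policy that uses only the current channel state. Their simulations showed that observing the channels helps most when interference is heavy or channels are poor. The optimal average age itself was left undetermined.

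Sharper results have come from Whittle's relaxation [5], which enforces the constraints only on average. Hsu [6] derived the Whittle index for a single cell with random arrivals, a model equivalent to observed ON/OFF channels. Asymptotic optimality was proved in [7], [8] for a cell whose number of simultaneous transmissions grows with its number of users. These arguments need the relaxation to be tight. With few radios per node it is not, because urgent links that are ON at the same time must compete. To our knowledge, no factor below $2$ was known for one-hop interference on a general graph with observed channels.

In this paper, we solve that problem to first order. We allow any topology, any weights and any ON probabilities. We assume independent channels with known statistics, and a bounded number of radios per node.

We first give a formula for the optimal average age (Theorem 1). Each node draws a fresh random price in every slot, and each link solves its own stopping problem against the prices of its two endpoints. The formula is the supremum, over price distributions, of the total link cost minus an explicit term for each node. We then give a max-weight policy that attains this value (Theorem 2). Both results hold up to a factor $1+O(\epsilon)$ and an additive constant per link. They are therefore asymptotically exact in the two regimes singled out in [4], namely poor channels and heavy interference. The additive constant in our proof is very large, and we do not optimize it.

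One-hop interference creates two difficulties. First, a policy may correlate the ages of different links. This can pay, because the weight of a maximum matching is not submodular in the set of available links. We bound the gain in every state by an expression that separates across links. Second, a max-weight policy need not settle at its mean-field fixed point [15]. We avoid any stability assumption by scheduling on virtual ages, whose dynamics are corrected in every slot.

Our analysis of a single slot builds on the cavity method for random matchings [9]–[12]. In particular, Aldous [10] showed how a solution of the cavity equations gives an optimal matching on a tree, and how to transfer it to finite graphs. This was extended to sparse graphs in [12]. Extremal formulas for the unweighted matching number appear in [13], and our division of an edge's weight between its endpoints is a bargaining rule as in [14]. Virtual states were used for restless bandits in [16], and the correction of selection probabilities by simulation appears in [17]. The dual with random prices, and its tightness for the dynamic age problem, are new as far as we know.

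## II. System Model

The network is a graph $G=(V,E)$ with $N$ links and no loops. At most two links, one in each direction, join any pair of nodes. We write $e=uv$ for a link with endpoints $u$ and $v$, and $E_v$ for the set of links at $v$.

Node $v$ has $k_v\in\{1,\dots,\kappa\}$ radios. A set of links is *feasible* if it contains at most $k_v$ links of $E_v$, for every $v$. For $\kappa=1$ the feasible sets are the matchings, which is the usual one-hop interference model.

Time is slotted. The channel states $S_e(t)\in\{0,1\}$ are independent across links and slots, with $\mathbb P[S_e(t)=1]=\gamma_e>0$. Let $U_e(t)=1$ if link $e$ is activated in slot $t$, and $U_e(t)=0$ otherwise. Sources always have a fresh update, so the ages obey
$$A_e(t+1)=1+A_e(t)-U_e(t)S_e(t)A_e(t),\qquad A_e(0)=1. \tag{1}$$
Summing (1) gives the conservation law of [4], in the form
$$\sum_{t<T}U_e(t)S_e(t)A_e(t)\le T. \tag{2}$$

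A policy $\pi$ activates a feasible set in each slot. It may use the entire past, all current channel states, and randomization. Given weights $w_e>0$, its average age is
$$\overline A(\pi)=\sum_e w_e\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E A_e(t).$$
Let $\overline A^*=\inf_\pi\overline A(\pi)$ and $W=\sum_e w_e$.

Throughout, we fix $\kappa$ and $0<\epsilon\le 1/100$. The letter $C$ denotes constants that depend only on these two numbers.

## III. Problem Formulation

### A. Random Prices

A *price system* $F=(F_v)$ assigns to each node the distribution function of a bounded random price $X_v\ge0$. Prices of different nodes are independent. With $\mathrm{Poi}(\ell)$ a Poisson variable of mean $\ell$, define
$$\psi_v(\ell)=\mathbb E\min\{k_v,\mathrm{Poi}(\ell)\},\qquad \phi_v(s)=\sup_{\ell\ge0}\,[\psi_v(\ell)-\ell s],$$
$$R_v(F_v)=\int_0^\infty\phi_v(F_v(t))\,dt,\qquad R(F)=\sum_vR_v(F_v).$$
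The function $\phi_v$ is convex, continuous and nonincreasing on $[0,1]$, with $\phi_v(0)=k_v$ and $\phi_v(1)=0$. For a single radio,
$$R_v(F_v)=\mathbb EX_v+\int_0^\infty F_v(t)\ln F_v(t)\,dt .$$

Now consider link $e=uv$ in isolation, with a channel that is ON with probability $x_e$. In slot $i$ it sees its channel and an independent copy $P_i$ of $X_u+X_v$. It may deliver in an ON slot by paying $P_i$. Its least long-run cost is
$$\rho_e(x_e,F)=\inf_\tau\frac{\mathbb E[w_e\tau(\tau+1)/2+P_\tau]}{\mathbb E\tau}. \tag{3}$$
Here $\tau\ge1$ ranges over randomized stopping times that stop in an ON slot and have $\mathbb E\tau^2<\infty$. Our dual problem is
$$D(x,F)=\sum_e\rho_e(x_e,F)-R(F),\qquad D^*(x)=\sup_F D(x,F). \tag{4}$$
A constant price $p_v$ has $R_v=k_vp_v$. Restricting (4) to constant prices therefore gives Whittle's Lagrangian bound.

> **Lemma 1.** Fix $e=uv$ and $F$. Let $\rho=\rho_e(x_e,F)$ and $g_e(y)=\mathbb E(y-X_u-X_v)^+$. There is a function $h_e$ with $h_e(1)=0$ and $0\le h_e(a)\le\rho a$ such that, for all integers $a\ge1$,
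> $$h_e(a)=w_ea-\rho+h_e(a+1)-x_eg_e(h_e(a+1)), \tag{5}$$
> $$x_eg_e(h_e(a+1))\le w_ea. \tag{6}$$
> If all prices are divided by $\alpha^2$, where $\alpha\ge1$, the optimal cost remains at least $\rho/\alpha$.

*Proof:* See Appendix A. ∎

### B. Thinning the Channels

We next show that the dual value changes little if we discard the ON slots that a link has in excess.

Choose $\theta\in(0,1)$ so that $\phi_v(\theta)\ge k_v/(1+\epsilon)$ for every possible $k_v\le\kappa$. Call $F$ *flat* if each $X_v$ has a smallest value $p_v$ and takes it with probability at least $\theta$. Put $K=4\kappa/(\epsilon\theta^2)$ and $s_v=\sum_{e\in E_v}\sqrt{w_e}$. For $\eta\in(0,1]$, define
$$x_e=\min\Big\{\gamma_e,\ \eta,\ \frac{K\sqrt{w_e}}{s_u+s_v}\Big\}. \tag{7}$$
Then $x$ is *$(K,\eta)$-sparse*, meaning that $x_e\le\eta$ and $\sum_{e\in E_v}x_e\le K$ for all $e$ and $v$. Let
$$\Omega=\sum_e\frac{w_e}{x_e},\qquad \Theta=\frac1{\theta^2}\sum_{e:\,x_e<\gamma_e}\frac{w_e}{x_e}.$$

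> **Lemma 2.** For $x$ given by (7):
>
> (i) the supremum of $D(x,F)$ over flat $F$ is at least $D^*(x)/(1+\epsilon)$;
>
> (ii) $D^*(\gamma)\le D^*(x)\le(1+\epsilon)(D^*(\gamma)+\Theta)$;
>
> (iii) $\Theta\le\epsilon D^*(\gamma)+W/(\eta\theta^2)$ and $\Omega\le D^*(x)$.

*Proof:* See Appendix B. ∎

### C. A Single Slot

Let each link be *live* independently with probability $x_e$, and let it carry a real *bid* $b_e$. Let $\mathsf{MW}(b)$ be the largest total bid of a feasible set of live links.

Given bounded bid laws $\beta_e$ and a price system $F$, take $b_e\sim\beta_e$ independent of the prices and define, for $t\ge0$,
$$\Phi(F)=\sum_{e=uv}x_e\,\mathbb E(b_e-X_u-X_v)^++R(F),$$
$$\Lambda_v(t)=\sum_{e=uv\in E_v}x_e\,\mathbb P[b_e-X_u>t],\qquad \hat F_v(t)=\psi_v'(\Lambda_v(t)),\qquad \Pi_v=\mathbb E[X_v\Lambda_v(X_v)].$$
The equations $F_v=\hat F_v$ are the cavity equations. The number $\Pi_v$ is the revenue of node $v$ when every live link whose bid exceeds its price pays that price. In particular,
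$$\sum_v\Pi_v=\sum_{e=uv}x_e\,\mathbb E\big[(X_u+X_v)\mathbf 1\{b_e>X_u+X_v\}\big]. \tag{8}$$

> **Lemma 3.** For every $K\ge1$ and $\delta>0$ there are $M$ and $\eta_0>0$ such that the following hold whenever $x$ is $(K,\eta_0)$-sparse.
>
> (a) For deterministic bids and *every* price system $F$,
> $$\mathbb E\,\mathsf{MW}(b)\le\Phi(F)+\delta\sum_ex_eb_e^+ .$$
> (b) Let $\beta_e$ have density at most $1/\sigma$ and no mass above $B_e>0$. Let the bids be independent of the live set. Suppose that the joint law of any $M$ or fewer bids is within total variation distance $\delta$ of the product of their laws $\beta_e$. If $\int|F_v-\hat F_v|\le\delta\sigma$ for all $v$, then
> $$\mathbb E\,\mathsf{MW}(b)\ge\Phi(F)-\sum_v\big(R_v(F_v)-\Pi_v\big)-4\delta\sum_ex_eB_e .$$

*Proof:* See Appendix C. ∎

Part (a) assumes no relation between the prices and the bids. One price system therefore controls every state that a policy can reach.

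### D. The Optimal Average Age

> **Theorem 1.** For every network of Section II,
> $$(1-3\epsilon)D^*(\gamma)-CW\ \le\ \overline A^*\ \le\ (1+9\epsilon)D^*(\gamma)+CW .$$

*Proof:* The lower bound is proved in Appendix D. The upper bound follows from the first inequality of Theorem 2. ∎

Thus, for fixed $\kappa$, $\overline A^*/D^*(\gamma)\to1$ along every sequence of networks with $\overline A^*/W\to\infty$. This condition holds if $\max_e\gamma_e\to0$, since $\overline A^*\ge\sum_ew_e/\gamma_e$. By (14) below, it also holds if the weights are equal and the average degree tends to infinity.

## IV. Price-Based Policy

We now construct a policy that attains the dual value. Set
$$J=\lceil1/\epsilon\rceil,\qquad L=8KJ\ln\frac{32KJ}{\epsilon},\qquad H=\frac{32L^2}{\epsilon},\qquad \delta=\frac{\epsilon}{64H^4}.$$
Take $M$ and $\eta_0$ from Lemma 3. Choose an integer $n$ and $\eta\le\min\{\eta_0,1\}$ with
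$$2HM\,(3n^{-1/2}+2M\eta)\le\delta, \tag{9}$$
and define $x$ by (7). For each link, put
$$H_e=\lceil H/x_e\rceil,\qquad \sigma_e=\epsilon w_e/x_e^2,\qquad B_e=5H^2w_e/x_e^2 .$$
Let $\sigma=\min_e\sigma_e$, and let the $\xi_e$ be independent and uniform on $[0,\sigma_e]$.

We use a smoothed and truncated form of (5). Given $F$, let $\tilde g_e(y)=\mathbb E(y-\xi_e-X_u-X_v)^+$. Starting from $\tilde h_e(H_e+1)=0$, define
$$\tilde h_e(a)=w_ea-\tilde\rho_e+\tilde h_e(a+1)-x_e\tilde g_e(\tilde h_e(a+1)),\qquad 1\le a\le H_e, \tag{10}$$
where $\tilde\rho_e$ is chosen so that $\tilde h_e(1)=0$. The map $y\mapsto y-x_e\tilde g_e(y)$ is nondecreasing. Hence $\tilde h_e(1)$ decreases continuously in $\tilde\rho_e$ with slope at most $-1$, and this choice exists and is unique. Put
$$c_e(a)=\tilde h_e(a+1),\qquad q_e(a)=\tilde g_e'(c_e(a)),\qquad \mu_e(a)\propto\prod_{i<a}(1-x_eq_e(i)).$$

The law $\mu_e$ is stationary for the following *ideal chain* on $\{1,\dots,H_e\}$. From $a<H_e$ it returns to $1$ with probability $x_eq_e(a)$, and otherwise moves to $a+1$. From $H_e$ it always returns to $1$.

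Let $\bar a_e$ be the mean of $\mu_e$. Let $\beta_e$ be the law of $c_e(a)-\xi_e$ with $a\sim\mu_e$. These laws define $\hat F_v$ and $\Pi_v$ as in Section III-C.

> **Lemma 4.** There is a price system $F$ with $\int|F_v-\hat F_v|\le\delta\sigma$ for all $v$, and
> $$\sum_v\big(R_v(F_v)-\Pi_v\big)\le\delta\Omega,\qquad \sum_ew_e\bar a_e\le D^*(x)+2\epsilon\Omega .$$
> For fixed $\epsilon$ and $\kappa$, it can be computed with a number of arithmetic operations polynomial in $N$, $1/\gamma_{\min}$ and $w_{\max}/w_{\min}$.

*Proof:* See Appendix E. ∎

The policy uses the tables $c_e$, $q_e$, $\mu_e$ of this price system. It keeps a *virtual age* $a_e$ for each link.

> **Price-based policy $\pi_P$.** Draw the initial $a_e\sim\mu_e$ independently. Repeat $J$ main slots followed by one backup slot. In every slot, probe link $e$ independently with probability $x_e/\gamma_e$. A link is live if it is probed and ON.
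>
> In a *main slot*:
>
> 1. Draw fresh $\xi_e$. Activate the feasible set $m$ of live links that maximizes $\sum_{e\in m}(c_e(a_e)-\xi_e)$.
> 2. Let $Q_e$ be the probability that step 1 activates $e$, given the virtual ages and that $e$ is live. Estimate it by its frequency $\hat Q_e$ in $n$ independent simulations. Write $q_e=q_e(a_e)$.
> 3. If $\hat Q_e>q_e$, *mark* $e$ with probability $q_e/\hat Q_e$ when it was activated. If $\hat Q_e\le q_e$, mark it whenever it was activated. If $\hat Q_e<q_e$, also mark it with probability $(q_e-\hat Q_e)/(1-\hat Q_e)$ when it was live but not activated.
> 4. Set $a_e=1$ if $e$ is marked or $a_e=H_e$. Otherwise increase $a_e$ by one. After every $H_e$-th main slot, redraw $a_e$ independently from $\mu_e$.
>
> In a *backup slot*, each live link volunteers with probability $1/(4K)$. A volunteer is activated if no adjacent link volunteers. Virtual ages do not change.

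> **Theorem 2.** For every network of Section II,
> $$\overline A(\pi_P)\le(1+9\epsilon)D^*(\gamma)+CW\qquad\text{and}\qquad \overline A(\pi_P)\le(1+13\epsilon)\overline A^*+CW .$$
> After the computation in Lemma 4, the policy solves at most $CN$ maximum-weight matching problems, with node capacities $k_v$, per slot.

*Proof:* The argument has three parts, which are proved in Appendix F.

**Part A:** At all times, the joint law of any $M$ or fewer virtual ages is within total variation distance $\delta$ of the product of their laws $\mu_e$.

**Part B:** In every main slot,
$$\sum_e\frac{w_e}{x_e}\,\mathbb E|Q_e-q_e|\le\frac{\Omega}{H}. \tag{11}$$

**Part C:** The true ages satisfy
$$\overline A(\pi_P)\le W+(1+\epsilon)\Big(\sum_ew_e\bar a_e+3\epsilon\Omega\Big). \tag{12}$$

By (12) and Lemmas 4 and 2,
$$\overline A(\pi_P)\le W+(1+\epsilon)(1+5\epsilon)D^*(x)\le(1+\epsilon)^3(1+5\epsilon)D^*(\gamma)+CW .$$
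This gives the first inequality. The second follows from the lower bound in Theorem 1, because $(1+9\epsilon)/(1-3\epsilon)\le1+13\epsilon$. Steps 1 and 2 use at most $1+nN$ matching computations. ∎

Two consequences are worth noting. First, the computed number $\sum_ew_e\bar a_e$ estimates $\overline A^*$ to within $O(\epsilon)\overline A^*+CW$. Second, the policy needs only part of the channel state. Its probes do not depend on the past, and on average at most $K$ probed links are ON at a node, whatever its degree. It nevertheless competes with policies that see every channel.

## V. Examples

### A. Constant Prices Do Not Suffice

Take a star with $N$ links, one radio per node, $w_e=1$ and $\gamma_e=\gamma=1/N$. Serving the oldest ON link is optimal. Indeed, if channels are coupled by age rank, its sorted age vector stays below that of any other policy.

Under this rule, a link remains the $i$-th oldest for a geometric time of mean $1/(1-(1-\gamma)^i)$, independently of how it leaves that rank. The mean age at rank $j$ is the sum of these means over $i\ge j$. Hence
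$$\overline A^*=\sum_{i=1}^N\frac{i}{1-(1-\gamma)^i}\sim N^2\int_0^1\frac{u\,du}{1-e^{-u}}\approx1.28\,N^2 .$$
By Theorem 1, $D^*(\gamma)$ has the same asymptotics. With constant prices, stopping at the first ON slot shows that $\rho_e\le N+(p_u+p_v)/N$, so Whittle's bound is only $N^2$. The lower bound of [4] is asymptotic to $N^2/(2-2e^{-1})\approx0.79N^2$.

### B. Some Restriction on Interference Is Needed

Petrank [18] proved the following for some $c>0$. Given a family of triples on $3j$ elements, it is NP-hard to tell whether it contains $j$ disjoint triples or at most $(1-c)j$. Regard the elements as reliable links of unit weight, and the subsets of the triples as the feasible sets.

In the first case, $\overline A^*\le3j(j+1)/2$. In the second, any $j$ triples miss at least $cj$ links. After the first $j$ slots, at least $\max\{3j-3i,cj\}$ links then have age above $i$, for each $0\le i\le j$. This gives $\overline A^*\ge(3/2+c^2/6)j^2$. Unless P = NP, the estimate of Section IV therefore cannot be obtained for general interference constraints.

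## VI. Conclusion

We determined the optimal average age to first order under one-hop interference, for arbitrary graphs with independent observed channels and boundedly many radios per node. The optimum is given by a dual problem with random node prices, and a max-weight policy on virtual ages attains it. It remains open how small the additive constant can be, and whether max-weight scheduling on the true ages achieves the same guarantee.

## Appendix

### A. Proof of Lemma 1

Drop the subscript $e$. For real $a\ge0$, let
$$h(a)=\inf_\tau\mathbb E\Big[\sum_{i=0}^{\tau-1}\big(w(a+i)-\rho\big)+P_\tau\Big].$$
This is finite. As an infimum of increasing affine functions, it is concave and nondecreasing.

The ratio in (3) is at least $w\,\mathbb E\tau/2$, so nearly optimal stopping times have bounded means. It follows that $h(1)=0$. Conditioning on the first slot gives (5) for all $a\ge0$. At $a=0$ this reads $h(0)=-\rho$. By concavity, $h(a+1)-h(a)\le\rho$ for all $a\ge 0$. This gives $h(a)\le\rho a$ and, with (5), the bound (6).

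For the last claim, take a stopping time $\tau$ for the reduced prices. Run it only on slots selected independently with probability $1/\alpha$. The resulting time $\tau'$ is a sum of $\tau$ independent geometric variables, each of mean $\alpha$ and variance $\alpha^2-\alpha$. Therefore
$$\mathbb E\tau'=\alpha\,\mathbb E\tau,\qquad \mathbb E\tau'(\tau'+1)=\alpha^2\,\mathbb E\tau(\tau+1).$$
The ratio (3) for $\tau'$ at the original prices is thus $\alpha$ times that for $\tau$ at the reduced prices. ∎

### B. Proof of Lemma 2

(i) Given $F$, let $p_v=\inf\{t:F_v(t)\ge\theta\}$, and replace $X_v$ by $\max\{X_v,p_v\}$. The new system is flat, and no $\rho_e$ decreases. For $t<p_v$ we had $\phi_v(F_v(t))\ge k_v/(1+\epsilon)$, so $R$ grows by a factor of at most $1+\epsilon$.

Now divide all prices by $(1+\epsilon)^2$. The resulting flat system $F'$ has $R(F')\le R(F)/(1+\epsilon)$. By Lemma 1, $\rho_e(x_e,F')\ge\rho_e(x_e,F)/(1+\epsilon)$. Hence $D(x,F')\ge D(x,F)/(1+\epsilon)$.

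(ii) A link may ignore ON slots, which gives the first inequality. For the second, let $F$ be flat. Then $g_e(y)\ge\theta^2(y-p_u-p_v)^+$, so (6) yields
$$\big(h_e(a+1)-p_u-p_v\big)^+\le\frac{w_ea}{x_e\theta^2}. \tag{13}$$
By (5), $\rho_e(x_e,F)\le w_ea+h_e(a+1)-h_e(a)$. Let $\tau$ be any stopping time for the channel $\gamma_e$. Summing over $1\le a\le\tau$ and using (13),
$$\tau\rho_e(x_e,F)\le w_e\frac{\tau(\tau+1)}2+P_\tau+\frac{w_e\tau}{x_e\theta^2}.$$
Thus $\rho_e(x_e,F)\le\rho_e(\gamma_e,F)+w_e/(x_e\theta^2)$. Applying this to the links with $x_e<\gamma_e$ gives $D(x,F)\le D^*(\gamma)+\Theta$. Now use (i).

(iii) For constant prices, Jensen's inequality in (3) gives
$$\rho_e\ge\sqrt{2w_e(p_u+p_v)}\ge\sqrt{w_e}\,(\sqrt{p_u}+\sqrt{p_v}).$$
Taking $\sqrt{p_v}=s_v/(2k_v)$, we obtain
$$D^*(\gamma)\ge\frac1{4\kappa}\sum_vs_v^2. \tag{14}$$
By (7), $\theta^2\Theta\le W/\eta+K^{-1}\sum_vs_v^2$. The bound on $\Theta$ follows from (14) and the choice of $K$.

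Finally, a link that has not stopped must wait for another ON slot. Hence
$$\mathbb E\frac{\tau(\tau+1)}2=\sum_{j\ge0}\mathbb E(\tau-j)^+\ge\sum_{j\ge0}\frac{\mathbb P[\tau>j]}{x_e}=\frac{\mathbb E\tau}{x_e}.$$
Zero prices therefore give $D^*(x)\ge\Omega$. ∎

### C. Proof of Lemma 3

*1) A single node.* Consider a Poisson process on $(0,\infty)$ with $\Lambda_v(t)$ expected points above $t$. Let $o_1\ge o_2\ge\cdots$ be its points, padded with zeros, and write $k=k_v$. We have
$$\psi_v'(\ell)=\mathbb P[\mathrm{Poi}(\ell)<k],\qquad \phi_v(\psi_v'(\ell))=\psi_v(\ell)-\ell\psi_v'(\ell)=k\,\mathbb P[\mathrm{Poi}(\ell)>k].$$
Setting $\ell=\Lambda_v(t)$ and integrating over $t$ gives
$$o_k\sim\hat F_v,\qquad \mathbb E[k\,o_{k+1}]=R_v(\hat F_v),\qquad \mathbb E\sum_{i\le k}o_i=R_v(\hat F_v)+\int\Lambda_v\hat F_v. \tag{15}$$

Next,
$$\sum_{e=uv\in E_v}x_e\mathbb E(b_e-X_u-X_v)^+=\int\Lambda_vF_v, \tag{16}$$
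and $\Lambda_v$ does not depend on $F_v$ when the bid laws are fixed. So $\Phi$ depends on $F_v$ through $I_v(F_v)=\int\Lambda_vF_v+R_v(F_v)$. We claim that
$$I_v(F_v)-I_v(\hat F_v)\ge\tfrac12\int(F_v-\hat F_v)^2. \tag{17}$$
Indeed, $\psi_v'(0)=1$ and $-1\le\psi_v''\le0$. The point $\ell+\psi_v'(\ell)-s$ is therefore nonnegative for $s\le1$. Using it in the supremum that defines $\phi_v(s)$ gives
$$\ell s+\phi_v(s)-\psi_v(\ell)\ge\tfrac12(s-\psi_v'(\ell))^2 .$$
The left side vanishes at $s=\psi_v'(\ell)$. Integrating proves (17).

*2) Poisson trees.* Define a random tree $\mathcal T_v$ as follows. Its root has type $v$. For each link $e=uv$, the root has $\mathrm{Poi}(x_e)$ children of type $u$. They are attached by edges of type $e$, with independent bids of law $\beta_e$. The children reproduce independently in the same way.

Let $\mathcal T_e$ consist of independent copies of $\mathcal T_u$ and $\mathcal T_v$, joined by a root edge of type $e$ with its own bid. The Mecke formula for Poisson processes gives, for every bounded function $\chi$ of a tree with a distinguished edge,
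$$\mathbb E\sum_{f\text{ of type }e\text{ at the root}}\chi(\mathcal T_v,f)=x_e\,\mathbb E\chi(\mathcal T_e). \tag{18}$$

The *$r$-ball* of an edge consists of the edges reachable from it in at most $r$ steps between adjacent edges, with their types and bids. Put $d=\lceil(2K+4)/\delta\rceil$.

The $(d+1)$-ball of the root edge of $\mathcal T_e$ has mean size at most $2(K+1)^{d+1}$. Choose $M$ so that its size exceeds $M$ with probability at most $1/(2d)$. Ignoring bids for the moment, explore this ball together with the ball of $e$ in the live graph, given that $e$ is live. At each of at most $M+1$ nodes, three things can go wrong:

- the Bernoulli and Poisson edge counts differ, with probability at most $K\eta$;
- an edge leads to a node type already seen, with probability at most $2(M+1)\eta$;
- two edges lead to the same new type, with probability at most $K\eta$.

For small $\eta_0$, the two balls therefore agree and have at most $M$ edges, except with probability $1/d$. On this event the edge types are distinct. In case (a) the bids then agree too. In case (b) they can be made to agree at a further cost $\delta$.

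*3) Messages.* Give every tree vertex two values $Y$ and $X$. A child with value $X$, attached by an edge with bid $b$, makes the *offer* $b-X$ to its parent. At a vertex of type $v$, let $Y$ be the $k_v$-th largest positive offer, or zero if there are fewer than $k_v$ of them.

If the children's values $X$ are independent with the laws in $F$, then $Y\sim\hat F_v$ by (15). Draw $X$ from $Y$ by the quantile coupling, using independent randomness, so that
$$X\sim F_v,\qquad \mathbb E|X-Y|=\int|F_v-\hat F_v| .$$
Starting this recursion at any depth, with independent values of laws $F$, gives consistent distributions. Kolmogorov's theorem thus defines the messages on the whole tree.

For an edge $f$ of type $uv$, let $(X_u,Y_u)$ and $(X_v,Y_v)$ be the messages at its endpoints, each computed on its own side of $f$. For the root edge of $\mathcal T_e$, these two pairs and the bid are independent.

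*4) Making labels local.* Let $Z_f\in[0,1]$ be a function of the bid of $f$ and these messages. Define
$$z_f=\frac1d\sum_{r=1}^d\mathbb E[Z_f\mid r\text{-ball of }f].$$
Each term is an average over independent values of laws $F$ on the boundary of the ball. So $z_f$ is a function of the $d$-ball, and it can be evaluated at any live link whose $d$-ball is a tree.

Let $\mathcal G_r$ denote the first $r$ generations of $\mathcal T_v$, with types and bids. For $f$ at the root, put
$$\hat z_f=\frac1d\sum_{r=1}^d\mathbb E[Z_f\mid\mathcal G_r].$$
The $r$-ball of $f$ contains $\mathcal G_r$ and is contained in $\mathcal G_{r+1}$. Hence $d(z_f-\hat z_f)$ is a sum of disjoint increments of one martingale with values in $[0,1]$. These increments are orthogonal, so
$$\mathbb E\big[\,|z_f-\hat z_f|\ \big|\ \mathcal G_1\big]\le1/d. \tag{19}$$
This holds for every first generation. It therefore also holds in $\mathcal T_e$, viewed from either endpoint of its root edge.

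*5) Proof of (a).* Delete the links with $b_e\le0$. Truncating prices at $\max_eb_e$ does not increase $\Phi$. By Helly's theorem and dominated convergence, $\Phi$ attains its minimum, and it suffices to treat a minimizer $F$. By (17), it satisfies $F_v=\hat F_v$ for all $v$. Thus $X=Y$ at every vertex.

For an edge $f$ of type $uv$, let $Z_{f,v}$ be the number $(b_f-X_u+X_v)/(2b_f)$, clipped to $[0,1]$. Then $Z_{f,u}+Z_{f,v}=1$, and so $z_{f,u}+z_{f,v}=1$. Write $\mathrm{top}_v$ for the sum of the $k_v$ largest entries of a nonnegative vector indexed by the edges at $v$.

At the root of $\mathcal T_v$, write $k=k_v$ and rank the edges by their offers. The edge of rank $i$ has
$$b_fZ_{f,v}\le\tfrac12(o_i+o_{k+1})\ \text{ if } i\le k,\qquad b_fZ_{f,v}\le\tfrac12(o_{k+1}+o_k)\ \text{ if } i>k .$$
Hence $\mathrm{top}_v(b_fZ_{f,v})\le\frac12\big(\sum_{i\le k}o_i+ko_{k+1}\big)$. By (15), its mean is at most $R_v(F_v)+\frac12\int\Lambda_vF_v$.

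Since $\mathrm{top}_v$ is convex, Jensen's inequality gives the same bound with $\hat z$ in place of $Z$. Summing over $v$, and using (16) and (19),
$$\sum_v\mathbb E_{\mathcal T_v}\,\mathrm{top}_v(b_fz_{f,v})\le\Phi(F)+\frac2d\sum_ex_eb_e. \tag{20}$$

Use the same shares $z_{e,v}$ in the live graph, with shares $1/2$ when the $d$-ball is not a tree. The two shares of a link sum to one, so
$$\mathsf{MW}(b)\le\sum_v\mathrm{top}_v(b_ez_{e,v})=\sum_v\ \sum_{\text{live }e\in E_v}b_e\chi_{e,v}.$$
Here $\chi_{e,v}$ is $z_{e,v}$ times the indicator that $e$ is among the $k_v$ largest entries, with ties shared equally. It lies in $[0,1]$ and depends only on the $(d+1)$-ball of $e$. By the coupling and (18), the mean of the right side exceeds the left side of (20) by at most $(2/d)\sum_ex_eb_e$. Since $4/d\le\delta$, this proves (a).

*6) Proof of (b).* Take
$$Z_f=\mathbf 1\{b_f>X_u+Y_v\ \text{ and }\ b_f>Y_u+X_v\}.$$
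If $Z_f=1$, then the offer along $f$ is positive and exceeds the $k_v$-th largest of the other offers to $v$. At most $k_v$ edges at $v$ can have this property. Hence $\sum_f\hat z_f\le k_v$. By (19), the excess
$$\mathrm{ex}_v=\Big(\sum_{f\text{ at }v}z_f-k_v\Big)^+$$
has mean at most $(K+1)/d$ at each endpoint of the root edge of $\mathcal T_e$.

For a live link whose $(d+1)$-ball is a tree, let $z'_e=(z_e-\mathrm{ex}_u-\mathrm{ex}_v)^+$. For all other links, let $z'_e=0$. Then $0\le z'\le1$ and $\sum_{e\in E_v}z'_e\le k_v$. The support of $z'$ contains no cycle of length $d$ or less.

Consider the polytope defined by these inequalities on that support. At an extreme point, the fractional links have value $1/2$ and form node-disjoint odd cycles. This standard fact holds because each tight node that meets a fractional link meets at least two, while the tight constraints must determine the fractional values. Replacing each odd cycle by its heaviest matching loses at most a fraction $1/d$ of the weight. Therefore
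$$\mathsf{MW}(b)\ge(1-1/d)\sum_eb_e^+z'_e .$$

In $\mathcal T_e$ we have $\mathbb E[b_e^+z_e]=\mathbb E[b_eZ_e]$. Accounting for the rounding, the coupling and the two excesses,
$$\mathbb E\,\mathsf{MW}(b)\ge\sum_ex_e\Big(\mathbb E_{\mathcal T_e}[b_eZ_e]-B_e\big(\delta+\tfrac{2K+4}{d}\big)\Big).$$

If $b_e>X_u+X_v$ but $Z_e=0$, then $b_e$ lies in an interval of length $|X_u-Y_u|+|X_v-Y_v|$ that is independent of $b_e$. By the density bound, this has probability at most $2\delta$. Finally, (8) gives
$$\sum_ex_e\mathbb E\big[b_e\mathbf 1\{b_e>X_u+X_v\}\big]=\Phi(F)-\sum_v(R_v(F_v)-\Pi_v).$$
Combining these three facts proves (b). ∎

### D. Proof of the Lower Bound in Theorem 1

Apply Lemma 3 with $\delta=\epsilon\theta^2$, and define $x$ by (7) with $\eta=\min\{\eta_0,1\}$. Fix a flat $F$, and a policy $\pi$ with $\overline A(\pi)<\infty$. The policy acts on the original channels $\gamma$. Take $h_e$ from Lemma 1 for the probability $x_e$, and put $b_e(t)=h_e(A_e(t)+1)$. By (1) and (5),
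$$w_eA_e(t)-\rho_e=h_e(A_e(t))-h_e(A_e(t+1))+x_eg_e(b_e(t))-b_e(t)U_e(t)S_e(t). \tag{21}$$

Fix a slot and omit $t$. Let $b'_e=(b_e-p_u-p_v)^+$. Feasibility gives
$$\sum_eb_eU_eS_e\le\sum_vk_vp_v+\sum_eb'_eU_eS_e .$$

First consider the links with $x_e=\gamma_e$. Condition on the past, and apply Lemma 3(a) to their bids $b'_e$, with the prices $X_v-p_v$ and with zero bids on the other links. This shift of the prices lowers $R$ by $\sum_vk_vp_v$, and the expected surplus of link $e$ remains $g_e(b_e)$. By (13), the error term $\delta\sum_e x_eb'_e$ is at most $\epsilon\sum_ew_eA_e$.

For the links with $x_e<\gamma_e$, bound $b'_e$ directly by (13). Together, these estimates give
$$\mathbb E\sum_eb_eU_eS_e\le R(F)+\mathbb E\Big[\sum_ex_eg_e(b_e)+\epsilon\sum_ew_eA_e+\sum_{e:\,x_e<\gamma_e}\frac{w_e}{x_e\theta^2}A_eU_eS_e\Big].$$

Insert this in (21), sum over links and over $t<T$, and use (2). We get
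$$\frac{1+\epsilon}T\sum_{t<T}\sum_ew_e\mathbb EA_e(t)\ge D(x,F)-\Theta-\frac1T\sum_e\mathbb Eh_e(A_e(T)).$$
Since $A_e(T)^2\le2\sum_{t\le T}A_e(t)$, we have $\mathbb EA_e(T)=O(\sqrt T)$. As $h_e(a)\le\rho_ea$, the last term vanishes in the limit. Hence $(1+\epsilon)\overline A(\pi)\ge D(x,F)-\Theta$.

By Lemma 2(i) and (ii),
$$\overline A^*\ge(1+\epsilon)^{-2}D^*(\gamma)-\Theta .$$
In particular $D^*(\gamma)$ is finite. Lemma 2(iii) now gives the claim. ∎

### E. Proof of Lemma 4

*1) The truncated link problem.* Drop the subscript $e$. Let $\mu'$ be the stationary law of the ideal chain with arbitrary probabilities $q'(a)$ in place of $q(a)$. Multiply (10) by $\mu'(a)$ and sum. Since $\tilde h(1)=\tilde h(H_e+1)=0$, stationarity gives
$$\tilde\rho=\sum_a\mu'(a)\big[wa+x\big(q'(a)c(a)-\tilde g(c(a))\big)\big]. \tag{22}$$
Taking $q'=0$ shows that $\tilde\rho\le wH_e$. For $q'=q$, we have
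$$q(a)c(a)-\tilde g(c(a))=\mathbb E\big[(\xi+X_u+X_v)\mathbf 1\{c(a)-\xi>X_u+X_v\}\big].$$
Thus $\tilde\rho\ge0$, and by (8),
$$\sum_e\tilde\rho_e\ge\sum_ew_e\bar a_e+\sum_v\Pi_v. \tag{23}$$
Also, (10) gives $c_e(a)\le w_eH_e^2$, so $c_e(a)+\sigma_e\le B_e$.

Equation (10) is the backward induction for a stopping problem with prices $P_a+\xi$ and a free exit at age $H_e$. For every $\tau$ in (3), therefore,
$$0=\tilde h(1)\le\mathbb E\Big[\sum_{a\le\min\{\tau,H_e\}}(wa-\tilde\rho)+P_\tau\Big]+\sigma_e .$$
The terms with $a>H_e$ are positive and may be added to the sum. Since $\mathbb E\tau\ge1/x_e$, we obtain $\tilde\rho_e\le\rho_e(x_e,F)+x_e\sigma_e$. With (23), this yields
$$\sum_ew_e\bar a_e\le D^*(x)+\epsilon\Omega+\sum_v(R_v(F_v)-\Pi_v).$$
As $\delta\le\epsilon$, the last claim of the lemma follows from the bound on $\sum_v(R_v-\Pi_v)$. It remains to obtain the first two claims.

*2) An ascent step.* We maximize $\tilde D(F)=\sum_e\tilde\rho_e-R(F)$. Let $B=\max_eB_e$, and restrict prices to multiples of $\Delta\le B$ in $[0,B]$. Let $\check F_v$ be the law $\hat F_v$ rounded down to this grid. Rounding down does not increase $R_v$, and $\Lambda_v\le K$. Hence
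$$I_v(\check F_v)\le I_v(\hat F_v)+K\Delta .$$

Change one node's law to $(1-\lambda)F_v+\lambda\check F_v$, and mark the new quantities by $\circ$. The point $c^\circ(a)$ maximizes $q^\circ(a)y-\tilde g^\circ(y)$ over $y$. Applying (22) to both systems with $q'=q^\circ$ therefore gives
$$\tilde\rho^\circ-\tilde\rho\ge-x\sum_a\mu^\circ(a)\,(\tilde g^\circ-\tilde g)(c(a)). \tag{24}$$

The functions $\tilde g^\circ$ and $\tilde g$ differ by at most $\lambda B$, and their derivatives by at most $\lambda$. By (24) and the same inequality with the systems exchanged, $|\tilde\rho^\circ-\tilde\rho|\le\lambda B$. The map $y\mapsto y-x\tilde g(y)$ is $1$-Lipschitz, and $\tilde g'$ is $(1/\sigma)$-Lipschitz. So (10) and the product formula for $\mu$ give, in turn,
$$|c^\circ-c|\le2H_e\lambda B,\qquad |q^\circ-q|\le\lambda(1+2H_eB/\sigma),\qquad \|\mu^\circ-\mu\|_1\le2H_e^2\max_a|q^\circ-q| .$$
Replace $\mu^\circ$ by $\mu$ in (24), sum over $E_v$, and use (16) and the convexity of $R_v$. This gives
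$$\tilde D(F^\circ)-\tilde D(F)\ge\lambda\big(I_v(F_v)-I_v(\check F_v)\big)-\Gamma\lambda^2,\qquad \Gamma=2KB\max_eH_e^2(1+2H_eB/\sigma).$$

*3) The algorithm.* Start from zero prices. While some node has $I_v(F_v)-I_v(\check F_v)>K\Delta$, take a step there with $\lambda=K\Delta/(2\Gamma)$. Each step increases $\tilde D$ by at least $(K\Delta)^2/(4\Gamma)$. The value $\tilde D$ starts nonnegative and never exceeds $\sum_ew_eH_e$, which bounds the number of steps.

At termination, $I_v(F_v)-I_v(\hat F_v)\le2K\Delta$ for all $v$. By (17) and the Cauchy–Schwarz inequality,
$$\omega_v:=\int|F_v-\hat F_v|\le2\sqrt{BK\Delta},\qquad R_v(F_v)\le R_v(\hat F_v)+2K\Delta+K\omega_v .$$

Let $Y\sim\hat F_v$. By the Mecke formula, $\mathbb E[Y\Lambda_v(Y)]$ is the expected total payment when each offer that exceeds the $k_v$-th largest other offer pays that amount. Positive offers have no ties, so this total is $k_vo_{k_v+1}$. By (15), $\mathbb E[Y\Lambda_v(Y)]=R_v(\hat F_v)$. The function $t\Lambda_v(t)$ is $K(1+B/\sigma)$-Lipschitz on $[0,B]$. Therefore
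$$R_v(F_v)-\Pi_v\le2K\Delta+K(2+B/\sigma)\,\omega_v .$$

Normalize $w_{\min}=1$. Then $1/x_e$, $H_e$, $B$, $1/\sigma$ and $\Gamma$ are polynomially bounded in the stated parameters. An inverse-polynomial $\Delta$ thus gives both required inequalities, after polynomially many steps.

Each step evaluates finite sums, and finds $\tilde\rho_e$ and the values of $\phi_v$ by bisection. Polynomially many bisections make their errors exponentially small. Such errors are absorbed by the inverse-polynomial slack above. ∎

### F. Proof of Theorem 2

Condition on the past, on $\hat Q_e$, and on $e$ being live. The probability that $e$ is marked is
$$\frac{Q_eq_e}{\hat Q_e}\ \text{ if }\hat Q_e>q_e,\qquad Q_e\ \text{ if }\hat Q_e=q_e,\qquad 1-\frac{(1-Q_e)(1-q_e)}{1-\hat Q_e}\ \text{ if }\hat Q_e<q_e .$$
In each case it is within $|Q_e-\hat Q_e|$ of $q_e$. The mean of $|Q_e-\hat Q_e|$ is at most $n^{-1/2}$. Given the past, therefore,
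$$\big|\mathbb P[e\text{ marked}]-x_eq_e\big|\le x_en^{-1/2}, \tag{25}$$
$$\mathbb P[e\text{ marked but not activated}]\le x_e\big(|Q_e-q_e|+n^{-1/2}\big). \tag{26}$$

*Proof of Part A:* Fix a set $E'$ of at most $M$ links. For these links, run independent ideal chains $a_e^*$, with the same initial values and redraws as the virtual ages. The ideal chain of $e$ is marked with probability $x_eq_e(a_e^*)$. Their joint law is $\prod_{e\in E'}\mu_e$ at all times. In every main slot, given the joint past, couple the actual and ideal sets of marked links in $E'$ maximally.

Suppose that $a_e=a_e^*$, and write $y=x_eq_e$. Only live links are marked. So, in either system, $e$ and another link of $E'$ are both marked with probability at most $x_eM\eta$. By (25) and maximality, both marked sets equal $\{e\}$ with probability at least $y-x_en^{-1/2}-x_eM\eta$. The marks of $e$ thus disagree with probability at most
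$$(y+x_en^{-1/2})+y-2\big(y-x_en^{-1/2}-x_eM\eta\big)=x_e(3n^{-1/2}+2M\eta).$$
The two ages agree after each redraw, and $H_ex_e\le2H$. A union bound over the slots since the last redraw, and over $E'$, proves Part A by (9).

*Proof of Part B:* Fix the virtual ages, and write $c_e=c_e(a_e)$. For a vector $y$, let $\mathcal M(y)$ be the mean of $\mathsf{MW}$ for the bids $c_e+y_e-\xi_e$. Reusing the set that is optimal at $y=0$ gives
$$\mathcal M(y)\ge\mathcal M(0)+\sum_ex_eQ_ey_e .$$
For $|y_e|\le\sigma_e$, apply Lemma 3(a) conditionally on $\xi$. Since $\tilde g_e'$ is $(1/\sigma_e)$-Lipschitz,
$$\mathcal M(y)\le\sum_ex_e\Big(\tilde g_e(c_e)+q_ey_e+\frac{y_e^2}{2\sigma_e}\Big)+R(F)+\delta\sum_ex_eB_e .$$
Choosing $y_e=\sigma_e(Q_e-q_e)$, we obtain
$$\frac12\sum_ex_e\sigma_e(Q_e-q_e)^2\le\sum_ex_e\tilde g_e(c_e)+R(F)-\mathcal M(0)+\delta\sum_ex_eB_e .$$

Now average over the virtual ages. By Part A, the first two terms on the right have mean at most $\Phi(F)+\delta\sum_ex_eB_e$. Part A and Lemma 4 supply the hypotheses of Lemma 3(b), so
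$$\mathbb E\mathcal M(0)\ge\Phi(F)-\delta\Omega-4\delta\sum_ex_eB_e .$$
We have $\sum_ex_eB_e=5H^2\Omega$ and $x_e\sigma_e=\epsilon w_e/x_e$. Hence
$$\sum_e\frac{w_e}{x_e}\mathbb E(Q_e-q_e)^2\le\frac{62H^2\delta}{\epsilon}\,\Omega\le\frac{\Omega}{H^2}.$$
The Cauchy–Schwarz inequality gives (11).

*Proof of Part C:* Let $\tilde A_e(t)$ be one plus the number of main slots that lie after the last delivery on $e$ and before $t$. We count the start as a delivery. Then
$$A_e(t)\le1+(1+\epsilon)\tilde A_e(t). \tag{27}$$

In each backup slot, independently of the past, $e$ delivers with probability at least $\frac{x_e}{4K}\big(1-\frac{2K}{4K}\big)=\frac{x_e}{8K}$. Any $i$ consecutive main slots enclose at least $i/J-1$ backup slots. So
$$\mathbb P[\tilde A_e(t)>i]\le2e^{-ix_e/(8KJ)} .$$
With $L_e=\lceil L/x_e\rceil$, summing over $i\ge L_e$ gives
$$\mathbb E(\tilde A_e(t)-L_e)^+\le\frac{32KJ}{x_e}e^{-L/(8KJ)}=\frac{\epsilon}{x_e}. \tag{28}$$

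The virtual ages, the phase of the schedule, and any truncation of $A_e$ together form a finite Markov chain. With the uniform tail bound above, this shows that the time average of $\mathbb EA_e(t)$ converges for every link. We may therefore sum over links before taking the limit.

Call a main slot *false* for $e$ if $a_e=H_e$ in that slot, or $a_e$ is redrawn after it, or $e$ is marked but not activated. In a main slot that is not false and has no delivery on $e$, the virtual age increases by one. So if none of the last $L_e$ main slots is false, then $\min\{\tilde A_e,L_e\}\le a_e$. In all cases,
$$\tilde A_e(t)\le a_e(t)+L_e\cdot\#\{\text{false slots among the last }L_e\text{ main slots}\}+(\tilde A_e(t)-L_e)^+. \tag{29}$$

By Part A, $\mathbb Ea_e(t)\le\bar a_e+\delta H_e\le\bar a_e+\epsilon/x_e$.

Each false slot is counted in (29) for at most $2L_e$ values of $t$. It thus contributes at most $2L_e^2\le8L^2/x_e^2$ to the sum over $t$. Each block of $H_e$ main slots between redraws contains at most two false slots of the first two kinds. Those of the third kind are controlled by (26) and (11). Since $n^{-1/2}\le1/H$, the weighted time average of the middle term in (29) is at most
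$$8L^2\Big(\frac2H+\frac1H+\frac1H\Big)\Omega=\epsilon\Omega .$$

Together with (28), the time average of $\sum_ew_e\mathbb E\tilde A_e(t)$ is at most $\sum_ew_e\bar a_e+3\epsilon\Omega$. Inequality (27) now gives (12). ∎
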